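# A short convergence proof for six outer approximation algorithms for canonical DC problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Bigi, Frangioni and Zhang introduced six oracle-based outer approximation algorithms for the canonical DC problem and analysed them through a hierarchy of convergence conditions. This paper gives one short, self-contained proof for all six. The assumptions are the original ones: the reverse constraint is essential and given by a compact set, and the iterates are bounded. With a fixed positive tolerance, each algorithm stops after finitely many oracle calls with a bound on the error. On regular problems, the values produced by any infinite run converge to the optimal one. The proof splits the bilinear objective of the oracle into two factors and bounds each of them by an elementary argument.

**Keywords** DC problems · Polar set · Approximate oracle · Cutting plane algorithms

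## 1 Introduction

The canonical DC problem asks for the minimum of a linear function over the difference of two convex sets, and it serves as a normal form for DC optimization. Cutting plane methods for it go back to Tuy [8], who later placed them in a general framework [9]. Their convergence is delicate: several published variants turned out not to converge (see the account in [1]).

Bigi, Frangioni and Zhang [1] described the nonconvex constraint through polar variables and allowed the optimality test to be solved only approximately. Their main result is the convergence of six algorithms, named $C_1,\dots,C_4,D_1,D_2$, together with an error bound at termination [1, Propositions 1, 2 and 4–9]. The proof passes through two families of abstract conditions and a dozen lemmas, and it relies on the basic outer approximation theorem of Horst and Tuy [4]. The thesis [11] develops such hierarchies for this problem and for a generalization (see also [2]). We know of no shorter proof in the literature.

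In this paper we prove the same result, under the same assumptions, with no hierarchy and no outer approximation theorem. In every iteration of every algorithm, the pair $(z,v)$ returned by the oracle and the pair $(x,w)$ selected by the algorithm satisfy

$$vz=(vx)(wz).$$

We show that an infinite run contains a sequence of iterations along which neither factor exceeds 1 in the limit. Termination and convergence both follow at once. Only elementary facts about convex sets are taken for granted.

Section 2 fixes the assumptions and Sect. 3 describes the oracle. In Sect. 4 the algorithms are stated and the theorem is proved. Section 5 compares the argument with earlier work and credits its ingredients.

## 2 The canonical DC problem

Writing scalar products by juxtaposition, consider

$$\text{(CDC)}\qquad \gamma^*=\min\{dx\mid x\in\Omega\setminus\operatorname{int}C\},$$

where $\Omega,C\subseteq\mathbb R^n$ are closed and convex. As in [1], we assume throughout that the problem is feasible, that $C$ is compact, and that the reverse constraint is essential in the following sense:

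$$0\in\operatorname{int}\Omega\cap\operatorname{int}C,\qquad dx>0\quad\text{for all }x\in\Omega\setminus\operatorname{int}C. \tag{1}$$

A *feasible value* is the objective value of a feasible point. Put $D(\gamma)=\{x\in\Omega\mid dx\le\gamma\}$, so that $D(+\infty)=\Omega$.

Every feasible point has the form $\mu x$ with $\mu\ge1$ and $x$ in the compact set $\Omega\cap\operatorname{bd}C$. Hence $\gamma^*$ is attained and positive. For $\gamma^*\le\gamma<+\infty$ it also follows that $D(\gamma)\subseteq(\gamma/\gamma^*)C$, so $D(\gamma)$ is compact. Moreover, $0\in\operatorname{int}D(\gamma)$ for every $\gamma\ge\gamma^*$.

Let $R$ be a closed convex set with $0\in\operatorname{int}R$. Its polar $R^*=\{p\mid py\le1\ \ \forall y\in R\}$ is compact. By the supporting hyperplane theorem, $y\notin\operatorname{int}R$ if and only if $py\ge1$ for some $p\in R^*$. In particular, for $w\in C^*$ every $x\in\Omega$ with $wx\ge1$ is feasible. By compactness of the level sets,

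$$\zeta(w)=\inf\{dx\mid x\in\Omega,\ wx\ge1\}$$

is therefore either a feasible value or $+\infty$. Note also that $0\in\operatorname{int}C^*$, because $C$ is bounded.

**Lemma 1** *If $y\in\Omega$, $w\in C^*$ and $wy>1$, then $y/(wy)\in\Omega$ and $\zeta(w)<dy$.*

*Proof* The point $y'=y/(wy)$ lies in $[0,y]\subseteq\Omega$ and satisfies $wy'=1$. Thus it is feasible, $dy'>0$, and $\zeta(w)\le dy'<(wy)\,dy'=dy$. □

## 3 The oracle and approximate optimality

The error is measured by the nondecreasing function

$$\phi(\delta)=\inf\{dx\mid x\in\Omega,\ w\in C^*,\ wx>1+\delta\},\qquad\delta\ge0.$$

A pair with $wx>1$ satisfies $wx>1+\delta$ for all small $\delta$, so

$$\phi(\delta)\to\phi(0)\quad\text{as }\delta\downarrow0. \tag{2}$$

The problem is called *regular* if $\phi(0)=\gamma^*$.

For two sets $S$ and $Q$, let $m(S,Q)=\sup\{vz-1\mid z\in S,\ v\in Q\}$. Given tolerances $\varepsilon\in(0,1]$ and $\varepsilon'\ge0$, the *oracle* either certifies that

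$$\varepsilon\,m(S,Q)\le\varepsilon', \tag{3}$$

or returns a pair $(z,v)\in S\times Q$ with

$$vz-1\ge\varepsilon\,m(S,Q)>\varepsilon'. \tag{4}$$

**Lemma 2** *If $D(\gamma)\subseteq S$, $C^*\subseteq Q$, $\delta\ge0$ and $m(S,Q)\le\delta$, then $\gamma\le\phi(\delta)$.*

*Proof* If $x\in\Omega$, $w\in C^*$ and $wx>1+\delta$, then $x\notin S$, and hence $dx>\gamma$. □

## 4 Algorithms and convergence

### 4.1 Cutting planes

Let $R$ be closed and convex with $0\in\operatorname{int}R$. Given a point $z$, put $\alpha=\min\{t\ge1\mid z/t\in R\}$. If $\alpha>1$, a *cut for $z$ and $R$* is any inequality $py\le1$ that supports $R$ at the boundary point $z/\alpha$. If $\alpha=1$, nothing has to be cut off and we take $p=0$. In both cases

$$p\in R^*,\qquad z/\alpha\in R,\qquad\alpha=\max\{1,pz\}. \tag{5}$$

The cuts of [1] are of this kind. They use a nonzero subgradient $g$, at $z/\alpha$, of a convex function describing $R$, and this corresponds to $p=\alpha g/(gz)$.

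The following fact is all we need to know about sequences of cuts.

**Lemma 3** *If $\{a_i\}$ and $\{b_i\}$ are bounded sequences in $\mathbb R^n$ and $a_ib_j\le1$ whenever $i<j$, then $\limsup_i a_ib_i\le1$.*

*Proof* Let $\|a_i\|\le L$ for all $i$, and let $\eta>0$. If $a_ib_i>1+\eta$ and $j>i$, then $\eta<a_i(b_i-b_j)\le L\|b_i-b_j\|$. So the points $b_i$ with $a_ib_i>1+\eta$ are more than $\eta/L$ apart from each other. A bounded set contains only finitely many such points. □

### 4.2 The six algorithms

The algorithms work in *stages* $k=1,2,\dots$, each stage being one call of Subprocedure 2 of [1]. Fix $\varepsilon\in(0,1]$, tolerances $\varepsilon'_k\ge0$, and positive numbers $\sigma^k\to0$. Algorithm $C_1$ also requires $\sigma^k\le\varepsilon'_k$. The setting of [1] is that of a constant $\varepsilon'_k=\varepsilon'>0$, with $\sigma^k<\varepsilon'$ in $C_1$.

**Algorithm 1**

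0. Let $\gamma^1$ be $+\infty$ or a feasible value, and set $k=1$.
1. Choose closed convex sets $S\supseteq D(\gamma^k)$ and $Q\supseteq C^*$ on which the inequalities listed in Table 1 hold.
2. Call the oracle for $S,Q,\varepsilon,\varepsilon'_k$. If it certifies (3), stop. Otherwise it returns $(z,v)$.
3. Select $x\in C$ and $w\in C^*$ with $wx=1$, following rule $\Psi$.
4. Add to $S$ a cut for $z$ and $D(\gamma^k)$. Add to $Q$ a cut for $v$ and $C^*$.
5. If test $\Upsilon$ fails, go to 2. Otherwise set $(z^k,v^k,x^k,w^k)=(z,v,x,w)$, define $\gamma^{k+1}$ by Table 1, increase $k$ by one and go to 1.

**Table 1** The six algorithms. In rule $\Psi$, $\mu$ is a positive number. The index $h$ ranges over all stages $h<k$.

| | Rule $\Psi$ | Test $\Upsilon$ | $\gamma^{k+1}$ | For all $y\in S$ | For all $u\in Q$ |
|---|---|---|---|---|---|
| $C_1$ | $z=\mu x$ | $x\in\Omega$ and $vx\le1+\sigma^k$ | $dx$ | $dy\le\gamma^k$ | – |
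| $C_2$ | $z=\mu x$ | $x\in\Omega$ and $z\notin C$ | $dx$ | $dy\le\gamma^k$ | $ux^h\le1$ |
| $C_3$ | $z=\mu x$ | $\zeta(w)<\gamma^k$ and $vx\le1+\sigma^k$ | $\zeta(w)$ | $w^hy\le1$ | – |
| $C_4$ | $z=\mu x$ | $\zeta(w)<\gamma^k$ | $\zeta(w)$ | $w^hy\le1$ | $ux^h\le1$ |
| $D_1$ | $v=\mu w$ | $\zeta(w)<\gamma^k$ and $vx\le1+\sigma^k$ | $\zeta(w)$ | $w^hy\le1$ | – |
| $D_2$ | $v=\mu w$ | $\zeta(w)<\gamma^k$ | $\zeta(w)$ | $w^hy\le1$ | $ux^h\le1$ |

Step 1 is free to keep or discard the cuts added in Step 4, so all the update rules of [1] are covered. Step 3 is always possible, since $vz>1$ forces $z,v\neq0$. For the rule $z=\mu x$, take the point $x\in\operatorname{bd}C$ on the ray through $z$ and a supporting vector $w$ at $x$. For the rule $v=\mu w$, let $x$ maximize $v$ over $C$ and put $w=v/(vx)$.

As in [1], we assume that

$$\text{the pairs }(z,v)\text{ of any single stage are bounded, and so is the sequence }\{(z^k,v^k)\}. \tag{6}$$

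This holds, for example, if all the sets chosen in Step 1 lie in one ball.

### 4.3 Convergence

The two selection rules can be treated together, thanks to the next identity.

**Lemma 4** *In every iteration $vz=(vx)(wz)$, and both factors are positive.*

*Proof* Recall that $wx=1$. If $z=\mu x$, then $wz=\mu$ and $vz=\mu\,vx$. If $v=\mu w$, then $vx=\mu$ and $vz=\mu\,wz$. Positivity follows from $\mu>0$ and $vz>1$. □

**Theorem 1** *Under the assumptions of Sect. 2 and (6), each of the six algorithms has the following properties.*

(i) *Every completed stage yields a feasible value $\gamma^{k+1}<\gamma^k$. The inequalities of Table 1 are valid for $D(\gamma^k)$ and $C^*$, so Step 1 can always be carried out.*

(ii) *If the algorithm stops in stage $k$, then $\gamma^*\le\gamma^k\le\phi(\varepsilon'_k/\varepsilon)$.*

(iii) *If it never stops, then either there are infinitely many stages and $\varepsilon'_k\to0$, or it remains forever in a stage with $\varepsilon'_k=0$. In both cases $\gamma^\infty=\inf_k\gamma^k$ satisfies $\gamma^*\le\gamma^\infty\le\phi(0)$.*

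*In particular, a stage with a positive tolerance is finite, and with a constant tolerance $\varepsilon'>0$ the algorithm stops after finitely many oracle calls. If the problem is regular, the error bound $\phi(\varepsilon'/\varepsilon)-\gamma^*$ tends to $0$ with $\varepsilon'/\varepsilon$, and every infinite run has $\gamma^\infty=\gamma^*$.*

*Proof* (i) When $\gamma^{k+1}=\zeta(w^k)$, the first claim follows from the test itself. In $C_1$ and $C_2$ the point $x^k$ is feasible and $z^k=(w^kz^k)x^k$. Moreover $w^kz^k>1$: in $C_2$ because $z^k\notin C$, and in $C_1$ by Lemma 4, since $v^kx^k\le1+\varepsilon'_k<v^kz^k$. Therefore, in these two algorithms,

$$\gamma^k\ge dz^k=(w^kz^k)\,\gamma^{k+1}>\gamma^{k+1}. \tag{7}$$

The inequality $ux^h\le1$ is valid for $C^*$ because $x^h\in C$. By Lemma 1, $w^hy\le1$ is valid for $D(\zeta(w^h))$, and this set contains $D(\gamma^k)$ in the algorithms which use that inequality.

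(ii) Apply (i), (3) and Lemma 2.

(iii) We claim that, along some infinite sequence of iterations,

$$\limsup vx\le1\qquad\text{and}\qquad\limsup wz\le1. \tag{8}$$

*Suppose there are infinitely many stages*, and take the last iteration of each. By Table 1, either $v^kx^k\le1+\sigma^k$ for all $k$, or $v^kx^h\le1$ for all $h<k$ and Lemma 3 applies. This gives the first inequality. In $C_1$ and $C_2$ the second follows from (7), since $w^kz^k\le\gamma^k/\gamma^{k+1}$ and $\gamma^k\downarrow\gamma^\infty\ge\gamma^*>0$. In the other four algorithms $w^hz^k\le1$ for all $h<k$, and Lemma 3 applies again.

*Suppose stage $k$ never ends*, and index its iterations by $i$. Let $(p_i,\alpha_i)$ be as in (5) for $z_i$ and $D(\gamma^k)$, and let $(q_i,\beta_i)$ be as in (5) for $v_i$ and $C^*$. The vectors $p_i$ and $q_i$ lie in compact polar sets, and Step 4 ensures $p_iz_j\le1$ and $q_iv_j\le1$ for $i<j$. Hence Lemma 3 and (5) give $\alpha_i\to1$ and $\beta_i\to1$. It is now enough to show that, for large $i$,

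$$v_ix_i\le\beta_i\qquad\text{and}\qquad w_iz_i\le\alpha_i. \tag{9}$$

The first inequality holds because $v_i/\beta_i\in C^*$ and $x_i\in C$. Thus $v_ix_i\le1+\sigma^k$ for large $i$. If such an $i$ had $w_iz_i>\alpha_i$, then $z_i\notin C$, and Lemma 1 applied to $y=z_i/\alpha_i\in D(\gamma^k)$ would give

$$\zeta(w_i)<\gamma^k\qquad\text{and}\qquad z_i/(w_iz_i)\in\Omega.$$

In $C_1$ and $C_2$ this last point is $x_i$. So the test $\Upsilon$ would be passed, whichever of the six it is, and the stage would end. This proves (9), and hence (8).

Along the sequence in (8), Lemma 4 and $vz>1$ show that $vz\to1$. At each of these iterations, (4) and Lemma 2 give

$$\varepsilon'_k<vz-1\qquad\text{and}\qquad\gamma^*\le\gamma^\infty\le\gamma^k\le\phi\big((vz-1)/\varepsilon\big).$$

Passing to the limit and using (2) proves (iii). The final statements follow from (ii), (iii) and (2). □

## 5 Comparisons and conclusions

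Theorem 1 contains the finiteness of the six subprocedures [1, Propositions 4–9], the convergence of the six algorithms [1, Proposition 2, applied to each of them], and the error bound of [1, Sect. 3.2]. The conditions that [1] verifies for the output of a stage can be read off from (4), Table 1 and the proof of (i). Nothing further is assumed. The objective cut $dy\le\gamma^k$, which [1] uses to prove finiteness for all six subprocedures, is needed here only for $C_1$ and $C_2$, whose defining conditions in [1] include $dz^k\le\gamma^k$.

The Lipschitz criteria for $\phi$ quoted in [1, Theorems 1 and 2] from [11] concern the data rather than the algorithms, and we neither use nor reprove them. When they apply, they turn (ii) into an error of order $\varepsilon'/\varepsilon$ exactly as in [1].

The proof is shorter for three reasons.

- The identity of Lemma 4 removes the distinction between the two families of conditions $B_1$ and $B_2$, and with it [1, Lemmas 3, 6 and 13]. It also reduces the series argument of [1, Lemma 8] to the ratio in (7).
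- Lemma 3 governs the cuts inside a stage as well as those kept between stages. It replaces the imported outer approximation theorem [1, Theorem 3] together with [1, Lemmas 4, 5, 9 and 11].
- The two inequalities (9) replace the separate analyses of primal and polar cluster points in [1, Corollary 1, Lemmas 7 and 14]. An endless stage and an endless sequence of stages then lead to the same statement (8), so one argument proves termination and convergence for all six algorithms.

Several ingredients are not new. The algorithms, the oracle and the function $\phi$ are those of [1]. Lemma 1 is the computation in the proof of [1, Lemma 12], and Lemma 2 is one implication of [1, Proposition 1]. Lemma 3 is an abstract form of [1, Lemmas 9 and 11]. Its proof is the classical separation of iterates that underlies Kelley's method [5], used recently for counting cuts in [3, 6]. Supporting cuts are due to Veinott [10], and their description through the gauge function, on which (5) rests, is that of Serrano, Schwarz and Gleixner [7]. The relations $wz=\mu$ and $vx=\mu$ occur separately in the proofs of [1, Lemmas 6 and 13]. The contribution of this paper is to combine them into one factorization and to bound its factors by (9), which makes the hierarchy of conditions unnecessary.

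## References

1. Bigi, G., Frangioni, A., Zhang, Q.: Outer approximation algorithms for canonical DC problems. J. Glob. Optim. **46**, 163–189 (2010)
2. Bigi, G., Frangioni, A., Zhang, Q.: Beyond canonical DC-optimization: the single reverse polar problem. J. Optim. Theory Appl. **155**, 430–452 (2012)
3. Göß, A., Martin, A., Pokutta, S., Sharma, K.: Norm-induced cuts: outer approximation for Lipschitzian constraint functions. arXiv:2403.11546 (2024)
4. Horst, R., Tuy, H.: Global optimization. Springer, Berlin (1990)
5. Kelley, J.E.: The cutting-plane method for solving convex programs. J. Soc. Ind. Appl. Math. **8**, 703–712 (1960)
6. Pirani, F.M.: DC decompositions and cutting-plane approximation: geometry and complexity. arXiv:2609.28319 (2026)
7. Serrano, F., Schwarz, R., Gleixner, A.: On the relation between the extended supporting hyperplane algorithm and Kelley's cutting plane algorithm. arXiv:1905.08157 (2019)
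8. Tuy, H.: A general deterministic approach to global optimization via DC programming. In: Hiriart-Urruty, J.B. (ed.) FERMAT Days 85: mathematics for optimization, pp. 273–303. North-Holland, Amsterdam (1986)
9. Tuy, H.: Canonical DC programming problem: outer approximation methods revisited. Oper. Res. Lett. **18**, 99–106 (1995)
10. Veinott, A.F.: The supporting hyperplane method for unimodal programming. Oper. Res. **15**, 147–152 (1967)
11. Zhang, Q.H.: Outer approximation algorithms for DC programs and beyond. PhD Thesis, Università di Pisa (2008)
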